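# How often can a chance-constraint feasible route fail? Sharp bounds for independent demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the chance-constraint model for the vehicle routing problem with stochastic demands, each route may exceed the vehicle capacity with probability at most $\epsilon$. The constraint does not limit how many times a route fails, and the known cost comparison for this model takes that number as a parameter. We show that no such parameter is needed when the demands are independent and each one fits in a vehicle. The number of failures is then stochastically dominated by $(N-1)^+$, where $N$ is Poisson with mean $\lambda$ and $(1+\lambda)e^{-\lambda}=1-\epsilon$. This bound is best possible. For metric costs, it follows that adding the detour-to-depot recourse cost to the objective raises the optimal value by a worst-case factor of exactly $\lambda+e^{-\lambda}$. If the demands are independent only across clusters, each needing at most $b\ge2$ vehicle loads, the exact factor is $1+b\ln\frac1{1-\epsilon}$. The proofs rest on an inequality for arbitrary events in finite product spaces. As a result, the Poisson bound also holds for independent orders under any loading rule that admits single orders and is closed under removing orders. Finally, for independent demands of at most $1/m$ of the capacity, each further failure has conditional probability at most $\epsilon^{m/(m+1)}$, and this exponent is optimal.

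*Keywords:* Routing, Stochastic programming, Chance constraints, Probability inequalities

## 1. Introduction

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known. A vehicle may therefore run out of capacity, which is called a *failure*. Two-stage models pay for failures through a recourse cost (Gendreau et al. (1995); Laporte et al. (2002)). The chance-constraint model, CC-VRPSD, ignores this cost and requires each route to fail with probability at most $\epsilon$ (Stewart & Golden (1983); Dinh et al. (2018)).

Fukasawa et al. (2022) introduced a combined model, 2SCC-VRPSD, which keeps the chance constraints and minimizes the total expected cost. They proved that an optimal solution of CC-VRPSD is within a factor $1+t\epsilon$ of optimal for the combined model, provided that none of its routes can fail more than $t$ times. They showed with correlated demands that this is tight for $t=1$. They also observed that optimal routes typically fail at most once.

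The parameter $t$ is awkward when demands are independent. All customers can then have their largest demands at the same time, so $t$ can grow linearly with the number of customers on a route. This suggests the question studied here: *if a route with independent demands fails with probability at most $\epsilon$, what is the worst possible distribution of its number of failures?*

To our knowledge, this question has not been considered. Other worst-case studies of the VRPSD address expected capacity constraints and fixed fleets (Hoogendoorn & Spliet (2025)), the benefit of restocking (Bertazzi & Secomandi (2020)), and fixed-order policies (Zhao & Xiao (2026)).

General probability inequalities give partial answers. Suppose that the demands are independent and at most the capacity $C$. The inequality of Hoffmann-Jørgensen (1974) bounds the probability of three failures by $\epsilon^2$, but gives nothing for two failures. A theorem of Klass & Nowicki (2003) implies that the maximum number $K$ of disjoint stretches of the route with demand above $C$ is dominated by a Poisson variable with mean $\ln\frac1{1-\epsilon}$. Cutting the route greedily shows that it fails at most $2K$ times. This bounds the expected number of failures by about $2\epsilon$, twice the true value for small $\epsilon$. Dance (2014) proved the sharp inequality $\mathsf P(d(R)\le C)\le\max\{1+\mu,e\}e^{-\mu}$, where $d(R)$ is the demand of the route and $\mu=\mathsf E[d(R)]/C$. It determines how large the mean demand can be, but not the upper tails.

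We answer the question exactly. For independent demands of at most $C$, the worst case for all tails at once is a long route whose customers rarely order, but order a full load when they do (Theorem 6). For metric costs, this lets us replace $1+t\epsilon$ by

$$\lambda+e^{-\lambda}=1+\epsilon+\tfrac{\sqrt2}{3}\epsilon^{3/2}+O(\epsilon^2),\qquad\text{where }(1+\lambda)e^{-\lambda}=1-\epsilon .$$

This factor is the exact worst-case ratio between the optimal values of the two models (Theorem 7). We also find the exact ratio when demands are correlated within bounded, independent clusters. The Poisson bound does not depend on demands being numbers that add up. For independent orders, it also covers unsplittable loads, compartments and incompatible products (Theorem 9). Lastly, we find the optimal exponent for repeated failures when independent demands are small (Theorem 11).

Our main tool, Theorem 4, bounds a function built from Talagrand's (1995) "control by several points". The outline of its proof is that of Lemma 3 of Dance (2014): pass to two-valued variables, merge two variables that fit together, and induct until no merge is possible. Dance applies this to sums, in order to bound their mean. We add an uncrossing step that makes the scheme work for arbitrary events, and a comparison of the final configuration with a Poisson law in stochastic order.

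## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. For random variables with values in $\mathbb Z_+$, $X\preceq Y$ means that $\mathsf P(X>j)\le\mathsf P(Y>j)$ for all $j$. This order is preserved by independent sums, and it implies $\mathsf E\varphi(X)\le\mathsf E\varphi(Y)$ for every nondecreasing $\varphi\ge0$.

Let $G$ be a complete graph with depot $0$ and customer set $V_+$. Its edge costs $c$ are positive and satisfy the triangle inequality. Each customer $v$ has a nonnegative random demand $d_v$ with finite support, and vehicles have capacity $C$. A *route* $R$ is a cycle through the depot, with cost $c(R)$ and total demand $d(R)$. Fix $\epsilon\in(0,1)$. A route is *chance-constraint feasible* if $\mathsf P(d(R)>C)\le\epsilon$.

Under the *detour-to-depot* policy, the $j$-th failure occurs at the first customer $v$ where the accumulated demand exceeds $jC$, and it costs $2c_{0v}$. In either direction of travel, the number of failures is

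$$F(R)=\sum_{j\ge1}\mathsf I\big(d(R)>jC\big).$$

The recourse cost $Q(R)$ is the expected cost of the failures in the cheaper direction. The triangle inequality gives $2c_{0v}\le c(R)$ for every $v$ on $R$, and so

$$Q(R)\le c(R)\,\mathsf E[F(R)].\tag{1}$$

A *feasible solution* $x$ consists of $k$ chance-constraint feasible routes that partition $V_+$. We assume that one exists. Its first-stage cost is $c^Tx$, and $Q(x)$ is the sum of the recourse costs of its routes. CC-VRPSD minimizes $c^Tx$, and 2SCC-VRPSD minimizes $c^Tx+Q(x)$. We denote their optimal values by $z_{\rm CC}$ and $z_{\rm 2SCC}$, and we let $\bar x_{\rm CC}$ be any optimal solution of the first model.

For an integer $b\ge1$, the demands are *$b$-clustered* if $V_+$ can be partitioned into clusters whose demand vectors are independent, and the total demand of each cluster is always at most $bC$. Dependence within a cluster is arbitrary. Independent demands of at most $C$ are $1$-clustered. Some assumption of this kind is necessary: if $\ell$ customers all order $C$ with probability $\epsilon$, and all order nothing otherwise, then $\mathsf E[F(R)]=(\ell-1)\epsilon$.

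Let $N_s$ be a Poisson variable with mean $s\ge0$. Put

$$\pi_j(s)=\mathsf P(N_s=j),\qquad \Pi_j(s)=\mathsf P(N_s\le j),\qquad Z_s=(N_s-1)^+ .$$

Then $\Pi_j'(s)=-\pi_j(s)$ and $\mathsf E[Z_s]=s-1+e^{-s}$. Throughout, $\lambda$ is the unique positive solution of $\Pi_1(\lambda)=1-\epsilon$. We set

$$\rho_1=\lambda+e^{-\lambda},\qquad \rho_b=1+b\ln\tfrac1{1-\epsilon}\quad(b\ge2).$$

## 3. Theoretical bounds

### 3.1. An inequality for product spaces

Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a finite set with a product probability measure $\mathsf P$, and fix an integer $b\ge1$.

**Definition 1.** For a nonempty set $A\subseteq\Omega$ and $\omega\in\Omega$, let

$$\kappa_A(\omega)=\min\Big\{q+b\,\big|\{i\in[n]:\omega_i\notin\{y^1_i,\dots,y^q_i\}\}\big| \;:\; q\ge1,\ y^1,\dots,y^q\in A\Big\}.$$

A coordinate $i$ is *matched* by a point $y$ if $y_i=\omega_i$. Thus we pay $1$ for each point chosen from $A$ and $b$ for each unmatched coordinate. For fixed $q$, the least number of unmatched coordinates is the quantity studied in Section 3 of Talagrand (1995). In our application, $A$ is the event that one vehicle suffices, and $\kappa_A$ bounds the number of vehicle loads.

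A set $A\subseteq\{0,1\}^n$ is a *down-set* if it is closed under changing ones to zeros. We first show that down-sets are the worst case.

**Lemma 2.** *Let $\mathsf P(A)>0$, and let $\varphi:\mathbb Z_+\to\mathbb R_+$ be nondecreasing. There are a product measure $\mathsf P'$ on $\{0,1\}^n$ and a down-set $A'$ such that $\mathsf P'(A')=\mathsf P(A)$ and $\mathsf E'\varphi(\kappa_{A'}-1)\ge\mathsf E\varphi(\kappa_A-1)$.*

*Proof.* We treat one coordinate at a time, and describe the step for the last one. Write $\Omega=\Gamma\times\Omega_n$. For $z\in\Omega_n$, let $A_z=\{y\in\Gamma:(y,z)\in A\}$, and let $\bar A=\bigcup_zA_z$.

For $u\in\Gamma$ and $y\in\bar A$, let $\kappa^y(u)$ be the minimum defining $\kappa_{\bar A}(u)$, under the additional condition $y^1=y$. For $L\subseteq\bar A$, put

$$f_L(u)=\min\Big\{b+\kappa_{\bar A}(u),\ \min_{y\in L}\kappa^y(u)\Big\},\qquad g(L)=\mathsf E\,\varphi(f_L-1),$$

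where a minimum over the empty set is $+\infty$. We claim that

$$\kappa_A(u,z)=f_{A_z}(u).\tag{2}$$

Take optimal points for $\kappa_A(u,z)$ and project them to $\Gamma$. Either the last coordinate is unmatched, which costs $b$, or one of the projections lies in $A_z$. This proves "$\ge$". For "$\le$", lift points of $\bar A$ to points of $A$, lifting $y^1$ to $(y^1,z)$ when $y^1\in A_z$.

We have $f_{L\cup M}=\min\{f_L,f_M\}$ and $f_{L\cap M}\ge\max\{f_L,f_M\}$. Since $\varphi$ is nondecreasing,

$$g(L\cup M)+g(L\cap M)\ge g(L)+g(M).\tag{3}$$

Let $\mathcal F$ be the family generated by the sets $A_z$ under unions and intersections. Consider the linear program

$$\max\Big\{\sum_{L\in\mathcal F}\xi_L\,g(L)\;:\;\sum_{L\in\mathcal F}\xi_L\,\mathsf P(L)=\mathsf P(A),\ \sum_{L\in\mathcal F}\xi_L=1,\ \xi\ge0\Big\}.$$

The distribution of the random set $A_z$ is feasible, and by (2) its objective value is $\mathsf E\varphi(\kappa_A-1)$.

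Among the optimal solutions, choose one that maximizes $\sum_L\xi_L|L|^2$. Suppose that its support contains incomparable sets $L$ and $M$. Move an equal small weight from each of them to $L\cup M$ and $L\cap M$. This preserves feasibility, preserves optimality by (3), and increases $\sum_L\xi_L|L|^2$, a contradiction. Hence the support is a chain.

Restrict the program to this chain and take a basic optimal solution. There are two equality constraints, so it is supported on sets $L_0\supseteq L_1$, possibly equal, with weights $1-p$ and $p$.

Replace $\Omega_n$ by $\{0,1\}$, where $1$ has probability $p$, and let

$$A'=(L_0\times\{0\})\cup(L_1\times\{1\}).$$

This set has probability $\mathsf P(A)$. Its projection lies in $\bar A$, so the argument for "$\ge$" in (2) gives $\kappa_{A'}(u,a)\ge f_{L_a}(u)$ for $a\in\{0,1\}$. Therefore

$$\mathsf E'\varphi(\kappa_{A'}-1)\ge(1-p)g(L_0)+p\,g(L_1)\ge\mathsf E\varphi(\kappa_A-1).$$

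The set $A'$ is closed under changing its last coordinate from $1$ to $0$. If $A$ had this property in an earlier coordinate, then so does every $A_z$, hence every member of $\mathcal F$, and hence $A'$. After $n$ steps we obtain a down-set. □

The next lemma is a standard single-crossing argument.

**Lemma 3.** *If $M$ is a finite sum of independent Bernoulli variables and $\mathsf P(M\le1)=\Pi_1(s)$, then $(M-1)^+\preceq Z_s$.*

*Proof.* The case $s=0$ is trivial, so let $s>0$ and $a_j=\mathsf P(M=j)$. The polynomial $\sum_ja_jx^j$ has only real roots, and the support of $(a_j)$ is an interval. By Newton's inequalities (Hardy et al. (1952), Section 2.22), the sequence $j!\,a_j$ is log-concave. So is $a_j/\pi_j(s)$, and hence $\{j:a_j\ge\pi_j(s)\}$ is an interval.

This interval contains $0$ or $1$, because $a_0+a_1=\pi_0(s)+\pi_1(s)$. Thus, among the differences $a_j-\pi_j(s)$ with $j\ge2$, the nonnegative ones come first. These differences sum to zero, so all their partial sums are nonnegative. It follows that $\mathsf P(M\le j)\ge\Pi_j(s)$ for all $j\ge1$. □

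For $s\in[0,\lambda]$, define

$$h(s)=\ln\frac{\Pi_1(s)}{1-\epsilon}\ge0,\qquad W_s=Z_s+bN'_{h(s)},$$

where $N'_{h(s)}$ is Poisson with mean $h(s)$ and independent of $Z_s$.

**Theorem 4.** *If $\mathsf P(A)\ge1-\epsilon$, then for every nondecreasing $\varphi:\mathbb Z_+\to\mathbb R_+$,*

$$\mathsf E\varphi(\kappa_A-1)\le\sup_{0\le s\le\lambda}\mathsf E\varphi(W_s).$$

*Proof.* We use induction on $n$, over all finite product spaces. By Lemma 2, we may assume that $A$ is a down-set in $\{0,1\}^n$. Let $e_1,\dots,e_n$ be the unit vectors.

Suppose first that $e_i+e_j\in A$ for some $i\ne j$. Regard coordinates $i$ and $j$ as a single coordinate with four values. This gives a product space with $n-1$ factors. Let $\tilde\kappa_A$ be its function from Definition 1.

We claim that $\kappa_A\le\tilde\kappa_A$. Take optimal points for $\tilde\kappa_A(\omega)$. If they match the merged coordinate, they match both $i$ and $j$. Otherwise, add the point $\omega_ie_i+\omega_je_j$, which belongs to $A$. It matches both coordinates and costs $1$, which is at most the penalty $b$ that it replaces. This proves the claim, and the induction hypothesis applies to $\tilde\kappa_A$.

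In the remaining case, which includes $n=1$, we have $A=\{0\}\cup\{e_i:i\in B\}$ for some $B\subseteq[n]$. Let

$$M=\sum_{i\in B}\omega_i,\qquad M'=\sum_{i\notin B}\omega_i .$$

Choose the points $e_i$ with $i\in B$ and $\omega_i=1$, or the single point $0$ if $M=0$. The only unmatched coordinates are those counted by $M'$. Hence

$$\kappa_A-1\le(M-1)^++bM'.$$

The variables $M$ and $M'$ are independent, and $\mathsf P(A)=\mathsf P(M\le1)\,\mathsf P(M'=0)$. Define $s$ and $\eta$ by $\mathsf P(M\le1)=\Pi_1(s)$ and $\mathsf P(M'=0)=e^{-\eta}$. Since $\Pi_1(s)e^{-\eta}\ge1-\epsilon$, we have $s\le\lambda$ and $\eta\le h(s)$.

A Bernoulli variable with mean $p<1$ is dominated by a Poisson variable with mean $-\ln(1-p)$. Therefore $M'\preceq N'_\eta\preceq N'_{h(s)}$. Together with Lemma 3, this gives $\kappa_A-1\preceq W_s$. □

It remains to find the worst value of $s$. The answer is $s=\lambda$ when $b=1$. When $b\ge2$, the mean is largest at the other endpoint.

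**Corollary 5.** *Let $\mathsf P(A)\ge1-\epsilon$. If $b=1$, then $\kappa_A-1\preceq Z_\lambda$. For every $b\ge1$, we have $\mathsf E[\kappa_A]\le\rho_b$.*

*Proof.* Note that $h'(s)=-s/(1+s)$. Let $b=1$ and $j\ge0$. We can write $\mathsf P(W_s\le j)$ in two ways:

$$\sum_{i=0}^j\pi_{j-i}(h(s))\,\Pi_{i+1}(s)=\sum_{i=0}^j\mathsf P(Z_s=i)\,\Pi_{j-i}(h(s)).$$

Use the first form to differentiate in $s$ with $h$ fixed, and the second to differentiate in $h$. This gives

$$\frac{d}{ds}\mathsf P(W_s\le j)=\sum_{i=0}^j\pi_{j-i}(h(s))\Big[\frac s{1+s}\,\mathsf P(Z_s=i)-\pi_{i+1}(s)\Big].$$

For $i=0$ the bracket vanishes, since $\mathsf P(Z_s=0)=(1+s)e^{-s}$. For $i\ge1$ it is nonpositive, since $\mathsf P(Z_s=i)=\pi_{i+1}(s)$. Hence $W_s\preceq W_\lambda=Z_\lambda$. Theorem 4, applied to the indicators of $\{j+1,j+2,\dots\}$, yields $\kappa_A-1\preceq Z_\lambda$. In particular, $\mathsf E[\kappa_A]\le\rho_1$.

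Now let $b\ge2$. Since $1-e^{-s}\le\min\{1,s\}\le 2s/(1+s)$,

$$\frac d{ds}\mathsf E[W_s]=1-e^{-s}-\frac{bs}{1+s}\le0 .$$

Thus $\mathsf E[W_s]\le\mathsf E[W_0]=\rho_b-1$, and we apply Theorem 4 with $\varphi$ the identity. □

### 3.2. Failures and recourse cost

We can now answer the question from the introduction.

**Theorem 6.** *Let $R$ be a chance-constraint feasible route.*

*(a) If the demands are $1$-clustered, then $F(R)\preceq Z_\lambda$. That is, $\mathsf P(F(R)\ge j)\le\mathsf P(N_\lambda\ge j+1)$ for all $j\ge1$.*

*(b) If the demands are $b$-clustered, then $\mathsf E[F(R)]\le\rho_b-1$.*

*For every $\epsilon$, $j$ and $b$, these bounds are best possible, even for independent demands taking at most two values each.*

*Proof.* Use one coordinate for each cluster that meets $R$, recording the demands of its customers on $R$. Let $A$ be the event $d(R)\le C$.

Take optimal points $y^1,\dots,y^q$ for $\kappa_A(\omega)$. Since demands are nonnegative, the coordinates matched by any one point have total demand at most $C$. Each unmatched coordinate has demand at most $bC$. Hence $d(R)\le C\kappa_A$, and so $F(R)\le\kappa_A-1$. Both bounds follow from Corollary 5.

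For tightness when $b=1$, fix $s\in(0,\lambda)$. Take $n$ customers who independently order $C$ with probability $s/n$, and nothing otherwise. Then $F(R)=(M-1)^+$, where $M$ is binomial with parameters $n$ and $s/n$. As $n\to\infty$, the law and the mean of $F(R)$ converge to those of $Z_s$. Since $\mathsf P(Z_s>0)<\epsilon$, the route is feasible for large $n$. Now let $s\uparrow\lambda$.

When $b\ge2$, fix $0<\eta<\ln\frac1{1-\epsilon}$. Take one customer who always orders $C$, and $n$ customers who independently order $bC$ with probability $\eta/n$, and nothing otherwise. The failure probability tends to $1-e^{-\eta}<\epsilon$, and $\mathsf E[F(R)]=b\eta$. Now let $\eta\uparrow\ln\frac1{1-\epsilon}$. □

**Theorem 7.** *If the demands are $b$-clustered, then*

$$z_{\rm CC}\le z_{\rm 2SCC}\le c^T\bar x_{\rm CC}+Q(\bar x_{\rm CC})\le\rho_b\,z_{\rm CC}.$$

*In particular, $\bar x_{\rm CC}$ is within a factor $\rho_b$ of optimal for 2SCC-VRPSD. For every $\epsilon$ and $b$, the supremum of $z_{\rm 2SCC}/z_{\rm CC}$ over instances with $b$-clustered demands equals $\rho_b$.*

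*Proof.* The first two inequalities hold because the models have the same feasible region and $Q\ge0$. The third follows by summing (1) over the routes and applying Theorem 6(b).

For the supremum, let $k=1$ and take the $\ell$ customers of one of the examples in the proof of Theorem 6. Set $c_{0v}=r\ge1$ and $c_{uv}=1$ for all customers $u\ne v$. Every solution is a single route $R$ with $c(R)=2r+\ell-1$ and $Q(R)=2r\,\mathsf E[F(R)]$. As $r\to\infty$, the ratio $z_{\rm 2SCC}/z_{\rm CC}$ tends to $1+\mathsf E[F(R)]$, which can be made arbitrarily close to $\rho_b$. □

The tightness in Theorem 7 concerns the optimal values of the two models. We do not claim that $\rho_b$ is also the worst-case ratio between the total cost of $\bar x_{\rm CC}$ and $z_{\rm 2SCC}$ under detour-to-depot recourse. Theorem 9 gives a setting in which that ratio is exactly $\rho_1$.

Theorem 6 also controls a whole fleet.

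**Corollary 8.** *Suppose that the demands are independent and at most $C$. The total number of failures of a feasible solution is stochastically dominated by a sum of $k$ independent copies of $Z_\lambda$. Moreover, for every integer $t\ge0$, with probability at least $\Pi_{t+1}(\lambda)^k$ no route fails more than $t$ times.*

*Proof.* The routes have disjoint customer sets, so their numbers of failures are independent. Apply Theorem 6(a) to each. □

### 3.3. General loading rules

Suppose now that each customer independently places an *order*, drawn from its own finite set. One possible order may be to request nothing. We only consider sets of orders that contain at most one order per customer.

A *loading rule* is a family of such sets, called *loads*, that contains every single order and is closed under taking subsets. Examples include unsplittable demands, simultaneous weight and volume limits, compartments, and pairwise incompatibilities.

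Let $\chi(R)$ be the least number of loads that cover the orders placed on $R$. The chance constraint becomes $\mathsf P(\chi(R)>1)\le\epsilon$.

For this setting we use the following *backup* policy. Orders are revealed before departure. The planned vehicle drives all of $R$ and collects one load. Each further load is collected by an extra trip that follows $R$ and skips the customers outside that load. Here $Q(R)$ is the expected cost of the extra trips, with the loads chosen optimally. The two models are then defined as before.

**Theorem 9.** *For independent orders and any loading rule, every chance-constraint feasible route satisfies $\chi(R)-1\preceq Z_\lambda$. Under the backup policy,*

$$c^T\bar x_{\rm CC}+Q(\bar x_{\rm CC})\le(\lambda+e^{-\lambda})\,z_{\rm 2SCC}.$$

*For every $\epsilon$, this factor is best possible, even for vehicles whose only loading constraints are compartment capacities.*

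*Proof.* Use one coordinate per customer of $R$, let $b=1$, and let $A$ be the event $\chi(R)=1$. The orders matched by a point of $A$ form a load, and so does each unmatched order. Hence $\chi(R)\le\kappa_A$, and Corollary 5 gives the first claim.

By the triangle inequality, each extra trip costs at most $c(R)$. Thus $Q(R)\le(\rho_1-1)c(R)$, and the total cost of $\bar x_{\rm CC}$ is at most $\rho_1z_{\rm CC}\le\rho_1z_{\rm 2SCC}$.

For tightness, fix $s\in(0,\lambda)$, let $n$ be large, and set $k=n$. The customers are the pairs $(i,j)\in[n]^2$, arranged in rows indexed by $i$. There are $n$ products, and a vehicle has one unit-capacity compartment for each. Customer $(i,j)$ orders one unit of product $i$ with probability $s/n$, and nothing otherwise. Depot edges cost $r\ge1$, edges within a row cost $1$, and all other edges cost $2$.

Every solution has first-stage cost at least $2rn+n^2-n$, with equality exactly when its routes are the rows. The rows are chance-constraint feasible for large $n$, so they form $\bar x_{\rm CC}$. A row needs $\max\{1,M\}$ loads, where $M$ is binomial with parameters $n$ and $s/n$. Hence the total cost of $\bar x_{\rm CC}$ is at least $2rn\,\mathsf E[\max\{1,M\}]$.

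A route that serves one column never fails, so $z_{\rm 2SCC}\le2rn+2(n^2-n)$. Let $r\to\infty$, then $n\to\infty$, and finally $s\uparrow\lambda$. The resulting lower bound on the ratio tends to $\lambda+e^{-\lambda}$. □

### 3.4. Small demands

The extremal routes above have customers who may fill a whole vehicle. We now consider the case where any $m$ customers always fit together. The proof is a separate argument, by induction on sections and Hölder's inequality, in the manner of Talagrand (1995).

For families $\mathcal A$ and $\mathcal B$ of sets of orders, write $\mathcal A\vee\mathcal B=\{I\cup J:I\in\mathcal A,\ J\in\mathcal B\}$. We use the convention $0^0=1$.

**Lemma 10.** *Let $D$ be the set of orders of $n$ independent customers. Let $\mathcal A$ and $\mathcal B$ be nonempty families closed under taking subsets. If $\mathcal B$ contains every set of at most $m$ orders, where $m\ge0$, then*

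$$\mathsf P(D\notin\mathcal A\vee\mathcal B)\le\mathsf P(D\notin\mathcal A)\;\mathsf P(D\notin\mathcal B)^{m/(m+1)}.$$

*Proof.* We use induction on $n$, for all $m$ at once. If $n=0$, the left side is zero. If $m=0$, the claim follows from $\mathcal A\subseteq\mathcal A\vee\mathcal B$. So let $n,m\ge1$ and $\gamma=m/(m+1)$.

Write $D=D'\cup\{o\}$, where $o$ is the order of the last customer. Let $\mathcal A'$ consist of the members of $\mathcal A$ that do not involve this customer, and let $\mathcal A_o=\{I\in\mathcal A':I\cup\{o\}\in\mathcal A\}$. Put

$$\alpha=\mathsf P(D\notin\mathcal A),\qquad\alpha'=\mathsf P(D'\notin\mathcal A'),\qquad\alpha_o=\mathsf P(D'\notin\mathcal A_o).$$

Define $\mathcal B',\mathcal B_o,\beta,\beta',\beta_o$ in the same way. Then $\alpha_o\ge\alpha'$ and $\beta_o\ge\beta'$, and the averages of $\alpha_o$ and $\beta_o$ over $o$ are $\alpha$ and $\beta$.

For fixed $o$, let

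$$\theta_o=\mathsf P(D'\cup\{o\}\notin\mathcal A\vee\mathcal B),\qquad w_o=\alpha_o\beta'+\alpha'\beta_o-\alpha'\beta' .$$

Note that $w_o\ge\max\{\alpha_o\beta',\alpha'\beta_o\}$. We claim that $\theta_o\le\alpha_o^{1-\gamma}w_o^\gamma$.

If $\{o\}\in\mathcal A$, then $\mathcal A_o$ is nonempty. The induction hypothesis for $\mathcal A_o$ and $\mathcal B'$ gives

$$\theta_o\le\alpha_o(\beta')^\gamma=\alpha_o^{1-\gamma}(\alpha_o\beta')^\gamma\le\alpha_o^{1-\gamma}w_o^\gamma .$$

If $\{o\}\notin\mathcal A$, then $\alpha_o=1$. The family $\mathcal B_o$ contains all sets of at most $m-1$ orders of the first $n-1$ customers. The induction hypothesis for $\mathcal A'$ and $\mathcal B_o$ gives $\theta_o\le\alpha'\beta_o^{(m-1)/m}$. We also have $\theta_o\le\beta_o$. Taking a weighted geometric mean of these bounds,

$$\theta_o\le\big(\alpha'\beta_o^{(m-1)/m}\big)^\gamma\beta_o^{1-\gamma}=(\alpha'\beta_o)^\gamma\le w_o^\gamma .$$

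This proves the claim.

The average of $w_o$ is $\alpha\beta-(\alpha-\alpha')(\beta-\beta')\le\alpha\beta$. By Hölder's inequality, the average of $\theta_o$ is therefore at most $\alpha^{1-\gamma}(\alpha\beta)^\gamma=\alpha\beta^\gamma$. □

**Theorem 11.** *Let $m\ge1$ be an integer, and suppose that the demands are independent and at most $C/m$. Every chance-constraint feasible route satisfies*

$$\mathsf P(F(R)\ge j+1)\le\epsilon^{m/(m+1)}\,\mathsf P(F(R)\ge j)\qquad(j\ge1).$$

*Consequently, $\mathsf E[F(R)]\le\epsilon/(1-\epsilon^{m/(m+1)})$. The same bounds hold for $\chi(R)-1$, for independent orders under any loading rule in which every set of at most $m$ orders is a load. In both cases, the exponent $m/(m+1)$ cannot be increased, even at the expense of a factor depending on $m$.*

*Proof.* Let $\mathcal A$ and $\mathcal B$ consist of the sets of orders with total demand at most $jC$ and at most $C$, respectively. Every member of $\mathcal A\vee\mathcal B$ has demand at most $(j+1)C$, so Lemma 10 gives the first inequality. For a loading rule, let $\mathcal B$ be the family of loads and $\mathcal A$ the family of sets covered by $j$ loads. The bound on the mean follows by summing a geometric series.

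For the exponent, take $2m+1$ customers who independently order $C/m$ with probability $p$, and nothing otherwise. Here $\chi(R)-1=F(R)$ for unsplittable demands. Let $\epsilon=\mathsf P(F(R)\ge1)$. As $p\to0$, we have $\epsilon=\Theta(p^{m+1})$, while $\mathsf P(F(R)\ge2)=p^{2m+1}$. The ratio of these probabilities is $\Theta(\epsilon^{m/(m+1)})$. □

For $m\ge2$, Theorem 11 improves the order of the second term in $\rho_1-1$ as $\epsilon\to0$. For moderate $\epsilon$, Theorem 6 may be stronger.

## 4. Numerical comparison

Table 1 evaluates the bounds. The third column is the worst-case probability of a second failure for $1$-clustered demands. The last column is the exact factor for $2$-clustered demands. It is also the factor that the argument based on Klass & Nowicki (2003) gives for independent demands of at most $C$.

| $\epsilon$ | $\lambda$ | $\mathsf P(N_\lambda\ge3)$ | $\rho_1$ | $\rho_2$ |
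|---|---|---|---|---|
| 0.01 | 0.1486 | 0.0005 | 1.0105 | 1.0201 |
| 0.05 | 0.3554 | 0.0057 | 1.0563 | 1.1026 |
| 0.10 | 0.5318 | 0.0169 | 1.1194 | 1.2107 |
| 0.20 | 0.8244 | 0.0510 | 1.2629 | 1.4463 |

Table 1: Worst-case values, rounded to four decimal places.

For example, let $\epsilon=0.05$ and suppose that the demands are independent and at most $C$. Solving CC-VRPSD then solves the combined model to within $5.7\%$, however long the routes are. With $k=10$ routes, Corollary 8 shows that no route fails twice with probability above $0.94$. The union bound $1-k\epsilon$ used by Fukasawa et al. (2022), which needs no independence, gives $0.5$.

These figures agree with their observation that repeated failures are rare. However, their experiments use sampled scenarios, and the empirical distribution of a sample is generally not a product measure. Our bounds apply to routes that are feasible for the underlying independent distribution.

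## 5. Conclusion

When demands are independent and each fits in a vehicle, a chance constraint controls the entire distribution of the number of failures. The worst case is a shifted Poisson law, and the same law bounds the number of extra loads under every loading rule. For metric costs, this gives the exact worst-case ratio between the optimal values of the combined and chance-constraint models, with no assumption on how often a route can fail. We also obtained the exact ratio for bounded independent clusters of correlated customers.

Two questions remain open. The first is the exact worst-case ratio between the total cost of $\bar x_{\rm CC}$ and $z_{\rm 2SCC}$ for independent demands under detour-to-depot recourse, where we prove only the upper bound $\lambda+e^{-\lambda}$. The second concerns independent demands of at most $C/m$ with $m\ge2$. Theorem 11 gives the optimal exponent, but we do not know whether a Poisson number of orders of size $C/m$ is the exact worst case.
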